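# The Limits of Convex Regularization in Joint Linear Trend Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint piece-wise linear trend with $J$ kinks is observed at $n$ points in Gaussian noise. We determine how well penalized least squares can recover it when the penalty may be *any* convex function. For mean estimation, we find the smallest worst-case mean squared error up to a factor $1+o(1)$. It has order $(\log n)/n$, although unrestricted estimators achieve $1/n$, and the $\ell_1$ trend filter attains it, including the constant. For kink detection, we find up to constant factors the smallest estimation error compatible with a prescribed Hausdorff accuracy. For a sampled function and accuracy $n^{1-x}$, $0<x<1/2$, this error is a power of $n$ whose exponent has phase transitions at $x=2/7$ and $x=1/3$. The lower bound also shows that no convex penalty is uniformly consistent for both the mean and the kink set.

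**Keywords:** Convex penalty, Kink point, $\ell_1$ trend filtering, Minimax risk, Proximal map, Sign consistency.

## 1 Introduction

Many time series are summarized by a few linear pieces that meet at kink points. One then wants an accurate fitted mean whose kinks are close to the true ones. The $\ell_1$ trend filter of Kim, Koh, Boyd and Gorinevsky (2009) offers both from one convex penalty. This paper asks whether another convex penalty could do either job better, and whether any convex penalty can do both.

### 1.1 Model assumptions and some background

We observe
$$y_i=\mu_i^0+\varepsilon_i,\qquad 1\le i\le n .$$
Let $\rho_t(i)=(i-t)_+$. Fix $J\ge1$, signs $s_1,\dots,s_J\in\{-1,1\}$ and numbers $0<l_1<l_1'<\dots<l_J<l_J'<1$. The *window* $W_j$ is the set of integers in $[nl_j,nl_j']$. The class $\Theta_n$ consists of the trends
$$\mu^0=\alpha+\sum_{j=1}^Js_j\beta_j\rho_{t_j},\qquad \alpha\ \text{affine},\quad t_j\in W_j,\quad a_n\le\beta_j\le2a_n. \tag{1}$$

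A *convex penalty* is a proper lower semicontinuous convex function $h:\mathbb R^n\to(-\infty,\infty]$. It defines the filter
$$\hat\mu_h=\arg\min_\mu\Big\{\tfrac12\|y-\mu\|^2+h(\mu)\Big\}. \tag{2}$$
The penalty is nonrandom, but it may depend on $n$, $a_n$, the noise level, the windows and the signs. Weighted and generalized lassos, wavelet soft thresholding, atomic norms, the Hodrick–Prescott filter and least squares under convex constraints are all included. The $\ell_1$ trend filter $\hat\mu(\lambda)$ uses $h(\mu)=\lambda\|\Delta\mu\|_1$, where $(\Delta\mu)_i=\mu_{i-1}-2\mu_i+\mu_{i+1}$.

Gao and Ahmed (2021) studied $\hat\mu(\lambda)$ for joint linear trends. They stated the estimation rate $(\log n/n)^{1/2}$ and compared it with the parametric rate. In their Comment 2 they suggested, without proof, that estimation consistency and sign consistency may be incompatible. This leads to two questions.

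1. Is the logarithm caused by the $\ell_1$ penalty, or by convexity itself?
2. How much estimation accuracy must a convex penalty give up in order to place its kinks accurately?

Earlier work on trends concerns particular penalties. Tibshirani (2014) established minimax rates for trend filtering over total variation classes. For well-spaced kinks, Guntuboyina, Lieu, Chatterjee and Sen (2020) proved a risk bound of order $(\log n)/n$; see also Ortelli and van de Geer (2021). Guntuboyina et al. also showed that the logarithm is needed for constrained total variation denoising of a step. Rojas and Wahlberg (2014) described spurious kinks of the $\ell_1$ filter. Lin, Sharpnack, Rinaldo and Tibshirani (2016) derived approximate change point recovery from estimation rates, using post-processing to remove spurious points.

For general convex penalties, Oymak and Hassibi (2016) and Bellec (2018) bound the risk in terms of the geometry of the given penalty. The closest work in aim is that of Celentano and Montanari (2022), who prove lower bounds over whole classes of convex penalties; see also Tan, Yang and Rush (2026). They treat random-design regression in proportional asymptotics, where the structure lies in the distribution of the coefficients and not in their order.

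We answer both questions. Theorem 1 shows that the $\ell_1$ filter is asymptotically the best convex filter for mean estimation. Theorems 2 and 3 determine the trade-off between estimation and detection.

### 1.2 Notations and preliminaries

The kink set of $\mu$ is $\mathcal J(\mu)=\{2\le i\le n-1:(\Delta\mu)_i\ne0\}$. We write $\mathrm{HD}(\mu,\mu^0)$ for the Hausdorff distance between $\mathcal J(\mu)$ and $\mathcal J(\mu^0)$, which is infinite if $\mathcal J(\mu)$ is empty.

Let $L$ be the integer part of $n/10$ times the smallest spacing of $0,l_1,l_1',\dots,l_J',1$. Throughout, $n$ is large. Positive constants $c,C$ depend only on the numbers $l_j,l_j'$ and on the constant $c_0$ in (A2) below.

For integers $x<t<x'$, the *tent*
$$\Lambda_{x,t,x'}=\frac{\rho_x-\rho_t}{t-x}+\frac{\rho_{x'}-\rho_t}{x'-t} \tag{3}$$
vanishes outside $(x,x')$, has height one at $t$, and has $\ell_1$ norm $(x'-x)/2$.

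We use four standard facts, in which $Z$ is a standard Gaussian vector.

**(P1)** (Moreau, 1965.) Let $T(y)$ be the minimizer in (2) and $\Phi(y)$ the minimum. Then $\Phi$ is convex with gradient $y-T(y)$, and $\frac12\|y\|^2-\Phi(y)$ is convex with gradient $T(y)$. Moreover,
$$\|T(y')-T(y)\|^2\le\langle y'-y,\,T(y')-T(y)\rangle. \tag{4}$$
In particular, $T$ is 1-Lipschitz.

**(P2)** If $v=\Pi_Kz$ is the projection onto a closed convex cone $K$, then $\langle z-v,v\rangle=0$ and $\langle z-v,u\rangle\le0$ for $u\in K$. Also $\|v\|^2=\max_{u\in K}\{2\langle z,u\rangle-\|u\|^2\}$. For the cone of nonincreasing vectors in $\mathbb R^m$, $E\|\Pi_KZ\|^2=\sum_{k\le m}1/k$ (Amelunxen, Lotz, McCoy and Tropp, 2014).

**(P3)** A 1-Lipschitz function of $Z$ deviates from its mean by more than $x$ with probability at most $2e^{-x^2/2}$. A law with relative entropy $I$ with respect to $Z$ can be coupled with $Z$ at mean squared distance at most $2I$ (Talagrand, 1996).

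**(P4)** Let $S_x=Z_1+\dots+Z_x$. For each $D>0$ there is a random variable $\xi$ with $E\xi^2\le20$ such that $|S_x|\le\xi(\sqrt D+x/\sqrt D)$ for all $x$. This follows from Doob's inequality on the ranges $x\le D$ and $2^kD<x\le2^{k+1}D$.

### 1.3 Structure of the paper

Section 2 introduces the analytical tools and a new penalty. Section 3 states the main results, and Section 4 discusses their scope. All proofs are in Section 5.

## 2 Analytical properties of convex trend filters

### 2.1 The cone on one side of a kink

Put $r_k(i)=(k+1-i)_+$ for $i\ge1$, so that $r_0=0$ and $\langle Z,r_k\rangle=S_1+\dots+S_k$. Let $K_m\subset\mathbb R^m$ be the cone generated by $r_1,\dots,r_m$. It consists of the vectors that remain convex when continued by zeros to the right. Define
$$d_m=E\|\Pi_{K_m}Z\|^2 .$$

The first lemma transfers this cone to blocks of length $\ell$. Let $B:\mathbb R^m\to\mathbb R^{m\ell}$ be the isometry $(Bu)_i=\ell^{-1/2}u_{\lceil i/\ell\rceil}$.

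**Lemma 1.** *Let $Z\sim N(0,I_{m\ell})$ and $v=\Pi_{K_m}(B^\top Z)=\sum_kc_kr_k$. There is a random variable $\xi\ge0$, with $E\xi^2$ bounded by an absolute constant, such that the following hold.*

*(a) The vector $\bar v=\ell^{-3/2}\sum_kc_kr_{k\ell}\in K_{m\ell}$ satisfies $0\le\bar v\le Bv$ and $\langle Z,\bar v\rangle\ge\|v\|^2-\xi\|v\|$.*

*(b) Some random $q\in\mathbb R^{m\ell}$ satisfies $\|q\|\le\|v\|+\xi$, $\|q\|_1\le\xi\sqrt{m\ell}$, and*
$$\langle Z-q,r_x\rangle\le\xi(\ell-1)^{3/2},\qquad 0\le x\le m\ell .$$

**Lemma 2.** *The limit $\kappa=\lim_{m\to\infty}d_m/\log m$ exists, and $0<\kappa\le1$.*

### 2.2 An inequality for every convex penalty

The next lemma compares a random signal with a second signal that is chosen after seeing the noise.

**Lemma 3.** *Let $\Theta\subset\mathbb R^n$ be finite. Suppose a convex filter satisfies $E\|T(\theta+Z)-\theta\|^2\le R$ for all $\theta\in\Theta$. Then $F(\theta)=E\Phi(\theta+Z)$ is $\sqrt R$-Lipschitz on $\Theta$.*

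*Further, let $\theta,\theta'$ be random elements of $\Theta$, with $\theta$ independent of $Z$, and put $w=E[\theta'-\theta\mid\theta,Z]$. Then*
$$E\langle Z,w\rangle\le\sqrt R\Big\{(E\|w\|^2)^{1/2}+\sqrt{2\log|\Theta|}\Big\}+EF(\theta')-EF(\theta). \tag{5}$$

If $\theta$ and $\theta'$ have the same law, the last two terms cancel and (5) bounds $R$ from below for all penalties at once. We will make them nearly cancel by moving a uniformly placed kink symmetrically.

### 2.3 A penalty on the spread of the kinks

Fix an integer $2\le b\le L$ and $p\in[0,1/2]$. For a sequence $u$ on the integers, write
$$u^\natural(i)=(1-p)u(i)+\tfrac p2\{u(i-b)+u(i+b)\}.$$
Thus $\rho_t^\natural(i)=\rho_t(i)+\frac p2(b-|i-t|)_+$ is a rounded hinge. Consider vectors of the form
$$\mu=\alpha+\sum_js_j\sum_{t\in W_j}\nu_j(t)\rho_t^\natural,\qquad \alpha\ \text{affine}. \tag{6}$$
This representation is unique, because $\Delta\mu=s_j\nu_j^\natural$ near $W_j$ and $u\mapsto u^\natural$ is injective on finitely supported sequences.

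For $\nu\ge0$ with total mass $|\nu|>0$, set
$$\bar t(\nu)=|\nu|^{-1}\sum_tt\,\nu(t),\qquad V(\nu)=\sum_t\{t-\bar t(\nu)\}^2\nu(t).$$
Let $P$ project onto the orthogonal complement of the affine vectors. For $\gamma,\tau>0$ define
$$h(\mu)=\frac\tau2\|P\mu\|^2+\gamma\sum_jV(\nu_j) \tag{7}$$
if $\mu$ has the form (6) with $\nu_j\ge0$ and $|\nu_j|\ge a_n/(1+\tau)$ for all $j$. Otherwise put $h(\mu)=\infty$. The function $V$ is concave, and the quadratic term compensates for this.

**Lemma 4.** *There is a constant $C_1$ such that (7) is a convex penalty whenever $\tau=C_1\gamma/(na_n)\le1$. In that case $\tilde\mu=\hat\mu_h+\tau P\hat\mu_h$ has the same kinks as $\hat\mu_h$, and it minimizes*
$$\tfrac12\|y-\mu\|^2+\gamma\sum_jV(\nu_j) \tag{8}$$
*over the vectors (6) with $\nu_j\ge0$ and $|\nu_j|\ge a_n$.*

Undoing a quadratic term by rescaling is the device used for the elastic net by Zou and Hastie (2005).

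## 3 Asymptotic properties

We make two assumptions throughout.

**(A1)** The errors are independent $N(0,\sigma^2)$.

**(A2)** $a_n\ge c_0\sigma/n$ for a fixed $c_0>0$.

The case $a_n\asymp\sigma/n$ is a function on $[0,1]$ sampled on a finer and finer grid. The case $a_n\asymp\sigma$ is a lengthening series with fixed slopes.

### 3.1 Estimation properties

Put
$$m_n=n\min\{1,(a_n/\sigma)^{2/3}\}.$$

**Theorem 1.** *Assume (A1) and (A2).*

*(a) With the infimum taken over all convex penalties,*
$$\inf_h\sup_{\mu^0\in\Theta_n}E\|\hat\mu_h-\mu^0\|^2\ge(2\kappa J-o(1))\,\sigma^2\log m_n .$$

*(b) There is a constant $C_0$ such that, if $\lambda_n=\omega_n\sigma n^{3/2}$ with $C_0\le\omega_n=o(\sqrt{\log n})$, then*
$$\sup_{\mu^0\in\Theta_n}E\|\hat\mu(\lambda_n)-\mu^0\|^2\le(2\kappa J+o(1))\,\sigma^2\log m_n .$$

Both inequalities are therefore asymptotic equalities. A convex penalty designed with knowledge of the windows, the signs and $a_n$ gains nothing to first order over the ordinary $\ell_1$ filter. For a sampled function, the best mean squared error per observation is $(\frac23\kappa J+o(1))\sigma^2(\log n)/n$. With fixed slopes it is three times as large.

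### 3.2 Kink detection properties

For an integer $\delta\ge1$ define
$$R_n^*(\delta)=\min\left\{\frac n{\delta+1},\ \max\left(\sqrt{\frac n\delta},\ \frac{\sigma^2n}{a_n^2\delta^4}\right)\right\},\qquad\text{and put } R_n^*(0)=n .$$

**Theorem 2.** *Assume (A1) and (A2). Let $h_1,\dots,h_N$ be convex penalties, and let $\hat\mu$ be selected from $\hat\mu_{h_1},\dots,\hat\mu_{h_N}$ by any data-dependent rule. For every $R\ge1$ and every integer $\delta\ge0$,*
$$\inf_{\mu^0\in\Theta_n}\Pr\Big(\|\hat\mu-\mu^0\|^2\le\sigma^2R,\ \ \mathrm{HD}(\hat\mu,\mu^0)\le\delta\Big)\le CN\left(\frac R{R_n^*(\delta)}\right)^{1/16}.$$

**Theorem 3.** *Assume (A1) and (A2), and fix $\epsilon\in(0,1)$. There is a constant $C_\epsilon$ with the following property. For all large $n$ and every integer $\delta$ with*
$$C_\epsilon\Big(1+\frac{\sigma}{a_n}\sqrt{\frac{\log n}n}\Big)\le\delta\le n, \tag{9}$$
*some convex penalty of the form (7) satisfies*
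$$\inf_{\mu^0\in\Theta_n}\Pr\Big(\|\hat\mu_h-\mu^0\|^2\le C_\epsilon\sigma^2\{R_n^*(\delta)+\log n\},\ \ \mathrm{HD}(\hat\mu_h,\mu^0)\le\delta\Big)\ge1-\epsilon .$$
*The event may also require that every fitted kink has the sign of the nearest true kink.*

By (P1) and (P3), $\|\hat\mu_h-\mu^0\|/\sigma$ is concentrated within $O(1)$ of its root mean square. So Theorem 1(a) also holds in probability, and the three theorems combine as follows.

**Corollary.** *In the range (9), the smallest squared error that a convex penalty can guarantee together with $\mathrm{HD}\le\delta$, with probability $1-\epsilon$ uniformly on $\Theta_n$, has exact order $\sigma^2\{R_n^*(\delta)+\log n\}$.*

For $a_n\asymp\sigma/n$ and $\delta\asymp n^{1-x}$, the corollary gives three regimes.

| Localization exponent | Best order of $\Vert\hat\mu_h-\mu^0\Vert^2/\sigma^2$ |
|---|---|
| $0<x\le2/7$ | $n^{x/2}$ |
| $2/7\le x\le1/3$ | $n^{4x-1}$ |
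| $1/3\le x<1/2$ | $n^{x}$ |

For $x<1/3$, the penalty that attains the bound rounds each corner ($p>0$). The resulting local bias suppresses kinks farther away.

### 3.3 Additional comments

*Comment 1: The two consistencies are incompatible for every convex penalty.* Take $\delta=0$ in Theorem 2. If $\|\hat\mu_{h_n}-\mu^0\|^2/(n\sigma^2)\to0$ in probability uniformly on $\Theta_n$, then the worst-case probability of finding the exact kink set tends to zero. Approximate detection is also costly. For a sampled function, locating the kinks to the parametric accuracy $\delta\asymp\sqrt n$ forces a root mean squared error of order at least $\sigma n^{-1/4}$.

*Comment 2: These limits come from convexity of the penalty.* Fit a least squares line on each of the $J+1$ intervals outside the windows. On $W_j$, use the maximum of the two adjacent lines if $s_j=1$, and their minimum otherwise. Each line has uniform mean squared error $O(\sigma^2/n)$. Hence the total risk is $O(\sigma^2)$, and the crossing points are within $O_P(\sigma/(a_n\sqrt n))$ of the kinks. These are the classical rates of segmented regression (Feder, 1975). The proof of Theorem 3 also shows that the rescaled fit $\tilde\mu$, whose penalty in (8) is not convex, has squared error $O_P(\sigma^2\log n)$ throughout (9).

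*Comment 3: Exact sign recovery by the $\ell_1$ filter.* We use none of the theorems of Gao and Ahmed (2021), and their Theorem 2 cannot hold as stated. Its conditions allow $\sigma=a_n=1$ and $\lambda_n=n^{3/4}$. When the kink set and signs are correct, the fit minimizes $\frac12\|y-\mu\|^2+\lambda_n\sum_js_j(\Delta\mu)_{t_j}$ over the $(J+2)$-dimensional space of trends with those kinks. On that space $|(\Delta\mu)_{t_j}|\le Cn^{-3/2}\|\mu\|$. The error norm is then at most a $\chi_{J+2}$ variable plus $C\lambda_nn^{-3/2}$. By our Theorem 2 with $\delta=0$ and $R=\sqrt n$, the worst-case probability of sign recovery tends to zero.

## 4 Discussion

For estimating a joint linear trend, the $\ell_1$ filter is asymptotically optimal among convex filters, and its logarithmic factor cannot be removed within that family. For detecting kinks, every polynomial gain in accuracy costs a convex filter a polynomial loss in estimation. A method that is optimal for both tasks must therefore go beyond (2), for example by refitting or rescaling.

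The results assume Gaussian noise and a fixed number of well-separated kinks. The lower bounds carry over to every larger class of signals. The penalty in Theorem 3 uses the windows, the signs and $a_n$, as the lower bounds permit. Theorem 1(a) concerns nonrandom penalties, while Theorem 2 also covers data-driven tuning over a grid of $n^{o(1)}$ values without changing the exponents. We do not treat tuning over a continuum, and we do not evaluate $\kappa$.

## 5 Technical proofs

By scaling we take $\sigma=1$, and we write $\varepsilon=Z$ and $a=a_n$.

### Proof of Lemma 1

(a) The vector $Br_k-\ell^{-3/2}r_{k\ell}$ has entries in $[0,\ell^{-1/2}]$ and is supported on $[1,k\ell]$. This gives $0\le\bar v\le Bv$. Its inner product $X_k$ with $Z$ has variance at most $k$, so $\xi_1=\max_{k\ge1}|X_k|/k$ satisfies $E\xi_1^4\le3\sum k^{-2}$. Since
$$\sum_kkc_k=v_1\le\|v\|, \tag{10}$$
(P2) gives $\langle Z,\bar v\rangle=\|v\|^2-\sum_kc_kX_k\ge\|v\|^2-\xi_1\|v\|$.

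(b) Suppose $v\neq0$, and let $k$ be the largest index with $c_k>0$. By (P2), $\langle v,r_k\rangle=\langle B^\top Z,r_k\rangle$. Both $v$ and $r_k$ are nonincreasing and supported on $[1,k]$, so Chebyshev's sum inequality gives $\langle v,r_k\rangle\ge k\|v\|_1/2$. Therefore
$$\|Bv\|_1\le2\max_{x\le m\ell}|S_x|. \tag{11}$$
If $\ell=1$, take $q=v$ and use (P2).

Let $\ell\ge2$. For $0\le x\le m\ell$, put $k=(\lfloor x/\ell\rfloor-1)_+$ and $g_x=\ell^{-3/2}r_x-Br_k$. Then $g_x\ge0$. Using (P2) and $Bv\ge0$, with $X_0=0$,
$$\ell^{-3/2}\langle Z-Bv,r_x\rangle\le\langle Z,g_x\rangle=\ell^{-3/2}\sum_{z=k\ell+1}^xS_z-X_k .$$
The sum has at most $2\ell$ terms. By (P4) with $D=\ell$, the right side is at most $\xi_2(1+x/\ell)$ for all $x$, where $\xi_2\ge0$ and $E\xi_2^2\le C$.

Take $q=Bv+\xi_2Br_1$. Since $\ell^{-3/2}\langle Br_1,r_x\rangle\ge x/\ell-1$, we get
$$\langle Z-q,r_x\rangle\le2\xi_2\ell^{3/2}\le6\xi_2(\ell-1)^{3/2}.$$
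The norm bounds follow from $\|Br_1\|=1$, $\|Br_1\|_1=\sqrt\ell$, (11) and Doob's inequality. $\square$

### Proof of Lemma 2

By (P2), $d_m$ is nondecreasing and $d_m\le1+\log m$.

Let $u_i=r_{100^i}/\|r_{100^i}\|$. For $i<i'$ we have $\langle u_i,u_{i'}\rangle\le\|u_i\|_1\|u_{i'}\|_\infty\le\sqrt3\,10^{-(i'-i)}$. Inserting $\sum_{i=1}^k\langle Z,u_i\rangle_+u_i$ into the variational formula in (P2) gives
$$d_{100^k}\ge\tfrac k2\big(1-2\sqrt3/9\big)\ge k/4 .$$
Hence $\liminf d_m/\log m>0$.

Now fix integers $m$ and $Q\ge2$. Apply Lemma 1(a) to initial segments of one noise sequence, with $\ell=(mQ)^i$ for $0\le i<k$. This gives vectors $v^i$ and $\bar v^i$, and each $\bar v^i$, padded with zeros, lies in $K_{(mQ)^k}$. For $i<i'$,
$$\langle\bar v^i,\bar v^{i'}\rangle\le\|\bar v^i\|_1\|\bar v^{i'}\|_\infty\le Q^{-(i'-i)/2}\|v^i\|\|v^{i'}\| .$$
Inserting $\sum_i\bar v^i$ into the variational formula yields
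$$d_{(mQ)^k}\ge k\Big\{\Big(1-\frac2{\sqrt Q-1}\Big)d_m-C\sqrt{d_m}\Big\}.$$
By monotonicity, $\liminf_{m'\to\infty}d_{m'}/\log m'$ is at least the expression in braces divided by $\log(mQ)$. Let $m\to\infty$ along a sequence attaining the limit superior, and then let $Q\to\infty$. $\square$

### Proof of Lemma 3

Put $e_\theta(z)=T(\theta+z)-\theta$. Convexity of $\Phi$ gives
$$\Phi(\theta'+Z)-\Phi(\theta+Z)\ge\langle Z-e_\theta(Z),\theta'-\theta\rangle .$$
For nonrandom $\theta,\theta'$, taking expectations gives the Lipschitz property. For the random pair it gives
$$E\langle Z,w\rangle\le\sqrt R\,(E\|w\|^2)^{1/2}+E\Phi(\theta'+Z)-EF(\theta). \tag{12}$$

It remains to remove the dependence between $\theta'$ and $Z$. We use the transport argument for lower deviations of convex functions (compare Samson, 2003). The law of $Z$ given $\theta'=\vartheta$ has Gaussian relative entropy at most $-\log\Pr(\theta'=\vartheta)$. By (P3), there is a standard Gaussian $Z'$, independent of $\theta'$, with $E\|Z-Z'\|^2\le2\log|\Theta|$.

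By (P1), $\phi_{\theta'}(z)=\frac12\|z\|^2-\Phi(\theta'+z)$ is convex with gradient $e_{\theta'}(z)$. Hence
$$E\phi_{\theta'}(Z)\ge E\phi_{\theta'}(Z')+E\langle e_{\theta'}(Z'),Z-Z'\rangle\ge E\phi_{\theta'}(Z')-\sqrt{2R\log|\Theta|}.$$
Since $E\|Z\|^2=E\|Z'\|^2$, this says that $E\Phi(\theta'+Z)\le EF(\theta')+\sqrt{2R\log|\Theta|}$. Combining it with (12) proves (5). $\square$

### Proof of Lemma 4

Enlarge each window by $L$ points on both sides, and call the $J+1$ remaining intervals *gaps*. We will use the following elementary fact several times.

**(G)** If $u\in\mathbb R^n$ agrees with an affine function on at least $L/2$ consecutive points, then that function is bounded by $C\|u\|n^{-1/2}$ on $[1,n]$, and its slope is bounded by $C\|u\|n^{-3/2}$.

The domain of $h$ is closed and convex, and $h$ is continuous on it. Its second derivative in a direction $(\dot\mu,\dot\nu)$ of the form (6) is
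$$\tau\|P\dot\mu\|^2-2\gamma\sum_j|\nu_j|^{-1}\Big(\sum_t\{t-\bar t(\nu_j)\}\dot\nu_j(t)\Big)^2 .$$
The affine functions representing $P\dot\mu$ on the two gaps adjacent to $W_j$ differ by $x\mapsto s_j\sum_t(x-t)\dot\nu_j(t)$. Evaluating at $x=\bar t(\nu_j)$ and using (G), each squared sum is at most $C\|P\dot\mu\|^2/n$. As $|\nu_j|\ge a/2$, the second derivative is nonnegative when $C_1$ is large enough.

Both (2) and (8) fit the affine component of $y$ exactly. For the other component, substitute $P\tilde\mu=(1+\tau)P\mu$ and $\tilde\nu_j=(1+\tau)\nu_j$. Since $V$ is homogeneous of degree one, the criterion becomes
$$(1+\tau)^{-1}\Big\{\tfrac12\|Py-P\tilde\mu\|^2+\gamma\sum_jV(\tilde\nu_j)\Big\}$$
plus a constant. Finally, $\Delta\tilde\mu=(1+\tau)\Delta\hat\mu_h$. $\square$

### Proof of Theorem 1(a)

Let $R<\infty$ be the worst-case risk of a convex filter. Set
$$b=\lceil n/m_n\rceil,\quad M=\log n,\quad Q=\lceil M^6\rceil,\quad\ell=Qb,\quad m=\lfloor n/(Q\ell)\rfloor .$$
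Then $ab^{3/2}\ge1$. By (A2), $m_n\ge cn^{1/3}$, so $\log m\sim\log m_n$.

We apply Lemma 3 to the signals $\theta_t=a\sum_js_j\rho_{t_j}$ with $t\in\prod_jW_j$. There are at most $n^J$ of them. Draw the $t_j$ independently of each other and of $Z$, with $t_j$ uniform on $W_j$ with $L$ points removed from each end.

*Step 1: a direction correlated with the noise.* Apply Lemma 1(a) to the $2J$ disjoint sequences $(s_jZ_{t_j\pm i})_{1\le i\le m\ell}$. This gives $v^{j\pm}=\sum_kc_k^{j\pm}r_k$. Replace $v^{j\pm}$ and its coefficients by zero if $\|v^{j\pm}\|>M$. Put $\pi_k^{j\pm}=\ell^{-3/2}(k\ell+1)c_k^{j\pm}$, so that by (10),
$$\sum_k\pi_k^{j\pm}\le2\ell^{-1/2}\|v^{j\pm}\|. \tag{13}$$
Define
$$w^{j+}=s_j\sum_k\pi_k^{j+}\Lambda_{t_j-b,\,t_j,\,t_j+k\ell+1},\qquad w^{j-}=s_j\sum_k\pi_k^{j-}\Lambda_{t_j-k\ell-1,\,t_j,\,t_j+b},$$
and let $w$ be the sum of these $2J$ vectors.

At $t_j\pm i$, $i\ge1$, the vector $w^{j\pm}$ equals $s_j\bar v_i^{j\pm}$. These main parts have disjoint supports. The remainder of $w^{j\pm}$ lives on $b$ points and has norm at most $2Q^{-1/2}\|v^{j\pm}\|$, by (13). Given $t$, it is independent of the noise at those points. By (P3), the truncation changes $E\|v^{j\pm}\|^2$ by $o(1)$. Lemma 1(a) therefore gives
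$$E\langle Z,w\rangle\ge(1-o(1))2Jd_m,\qquad E\|w\|^2\le(1+o(1))2Jd_m. \tag{14}$$

*Step 2: realizing this direction by moving a kink.* Given $(t,Z)$, make at most one move. For each $(j,\pm,k)$, allocate probability $(M/a)\pi_k^{j\pm}/(k\ell+1)$ to moving $t_j$ by $\pm(k\ell+1)$, and probability $(M/a)\pi_k^{j\pm}/b$ to moving it by $\mp b$. By (13), the total probability allocated is at most
$$\frac{8JM^2}{ab\sqrt\ell}\le\frac{8JM^2}{\sqrt Q}<1 .$$
Call the new position $t+U$. It lies in $\prod_jW_j$, because $m\ell+1\le L$. By (3),
$$E[\theta_{t+U}-\theta_t\mid t,Z]=Mw .$$
All tents at a given kink enter with the same sign, and $w$ has at most $Cn/Q$ nonzero entries. Hence
$$E\|U\|^2=\frac Ma\,E\sum_{j,\pm,k}\pi_k^{j\pm}(k\ell+1+b)=\frac{2M}aE\|w\|_1\le\frac{CM}a\sqrt{\frac nQ}\,(E\|w\|^2)^{1/2}. \tag{15}$$

*Step 3: the penalty nearly cancels.* After averaging over $Z$, the move $U$ is independent of $t$ and symmetric. Put $f(t)=F(\theta_t)$. By Lemma 3, moving one coordinate by $u$ changes $f$ by at most $au\sqrt{nR}$.

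Fix the other coordinates and sum $f(t_j+u)-2f(t_j)+f(t_j-u)$ over the range of $t_j$. The sum telescopes to at most $2u$ increments of this kind. Its average is therefore at most $Cau^2\sqrt{R/n}$. With (15),
$$Ef(t+U)-Ef(t)\le Ca\sqrt{R/n}\;E\|U\|^2\le CM\sqrt{R/Q}\,(E\|w\|^2)^{1/2}.$$
Insert this in (5) and divide by $M$:
$$E\langle Z,w\rangle\le\sqrt R\Big\{(1+CQ^{-1/2})(E\|w\|^2)^{1/2}+\frac{\sqrt{2J\log n}}M\Big\}.$$
By (14), $R\ge(1-o(1))2Jd_m$, where $o(1)$ does not depend on the penalty. Lemma 2 completes the proof. $\square$

### Proof of Theorem 1(b)

We construct an approximate subgradient of the penalty that is close to the noise. With exact subgradients, this is the method of Oymak and Hassibi (2016), applied to trend filtering by Guntuboyina et al. (2020). Allowing a small slack at the kinks is what replaces $\log n$ by $\log m_n$.

Write $\lambda=\omega n^{3/2}$. Take $\ell=\max\{1,\lfloor a^{-2/3}\rfloor\}$ and $m=\lceil2L/\ell\rceil$. Then $a(\ell-1)^{3/2}\le1$, $2L\le m\ell\le3L$ and $\log m=\log m_n+O(1)$.

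Apply Lemma 1(b) to the sequences $(s_jZ_{t_j\pm i})_{1\le i\le m\ell}$, obtaining $v^{j\pm}$ and $q^{j\pm}$. Define $q\in\mathbb R^n$ by $q_{t_j\pm i}=s_jq_i^{j\pm}$, $q_{t_j}=Z_{t_j}$, and zero elsewhere. For integers $0\le x\le n+1$ put
$$g(x)=\langle Z-q,\rho_x\rangle .$$
Then $\Delta g=Z-q$ on $[1,n]$, and $g(n)=g(n+1)=0$.

By Lemma 1(b) and Doob's inequality, there is $\Xi\ge1$ with $E\Xi^2\le C$ such that
$$|g(x+1)-g(x)|\le\Xi n^{1/2},\qquad|g(x)|\le\Xi n^{3/2}.$$
We also take $\Xi$ at least as large as every $|Z_{t_j}|$ and each of the $2J$ variables $\xi$.

Since $\Delta g(t_j)=0$, some affine function $A_j$ agrees with $g$ at $t_j-1$, $t_j$ and $t_j+1$. For $1\le x\le2L$,
$$s_j(g-A_j)(t_j\pm x)=\sum_{i\ge1}r_{x-1}(i)\,(s_jZ_{t_j\pm i}-q_i^{j\pm})\le\eta:=\Xi(\ell-1)^{3/2}. \tag{16}$$

Let $A_0$ be the affine function agreeing with $g$ at $0$ and $1$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\chi_j(x)=\chi((x-t_j)/L)$, with $t_0=0$. These functions have disjoint supports. Define
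$$G=g-\chi_0A_0+\sum_{j=1}^J\chi_j\{s_j(\lambda-\eta)-A_j\}.$$
Then $G$ vanishes at $0,1,n,n+1$, and $G(t_j)=s_j(\lambda-\eta)$. The first and second differences of $\chi_j$ are $O(n^{-1})$ and $O(n^{-2})$. Hence $\Delta G=Z-q-q'$ with $\|q'\|\le C(\omega+\Xi)$.

On the support of $\chi_j$, $j\ge1$,
$$G=(1-\chi_j)g+\chi_js_j\{\lambda-\eta+s_j(g-A_j)\}.$$
By (16), the expression in braces lies in $[\lambda-C\Xi n^{3/2},\lambda]$. Elsewhere $|G|\le C\Xi n^{3/2}$. So $|G|\le\lambda$ on the event $\{C\Xi\le\omega\}$, which has probability at least $0.9$ if $C_0$ is large.

Let $e=\hat\mu(\lambda)-\mu^0$. On this event, summation by parts gives
$$\langle\Delta G,e\rangle=\sum_{x=2}^{n-1}G(x)(\Delta e)_x\le\lambda\|\Delta\hat\mu\|_1-\lambda\|\Delta\mu^0\|_1+2Ja\eta .$$
The optimality condition for $\hat\mu$ gives
$$\|e\|^2\le\langle Z,e\rangle-\lambda\|\Delta\hat\mu\|_1+\lambda\|\Delta\mu^0\|_1 .$$
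Since $a\eta\le\Xi$, we obtain $\|e\|^2\le\langle q+q',e\rangle+2J\Xi$. Thus, with probability at least $0.9$,
$$\|e\|\le\Big(\sum_{j,\pm}\|v^{j\pm}\|^2\Big)^{1/2}+C\omega .$$
Both sides are 1-Lipschitz functions of $Z$. By (P3), $(E\|e\|^2)^{1/2}\le\sqrt{2Jd_m}+C\omega$, uniformly on $\Theta_n$. Lemma 2 completes the proof. $\square$

### Proof of Theorem 2

We may assume that $\zeta=R/R_n^*(\delta)$ is below a small constant, since otherwise the bound is trivial. Then $R/n$ and $(\delta+1)/n$ are small. By symmetry take $s_1=1$.

Fix all parameters in (1) except $t_1$, with $\beta_1=a$, and write the signal as $\theta_t=\theta_\circ+a\rho_t$. Put $\ell_1=8(\delta+1)$, and let $\Gamma$ be the set of multiples of $\ell_1$ in $W_1$. Thus $|\Gamma|\asymp n/\ell_1$.

Fix one penalty and use the same noise for all $t\in\Gamma$:
$$y_t=\theta_t+Z,\qquad T_t=T(y_t),\qquad e_t=T_t-\theta_t .$$
Call $t$ *good* if $\|e_t\|^2\le R$ and $\mathrm{HD}(T_t,\theta_t)\le\delta$. Let $p$ be the average over $\Gamma$ of $\Pr(t\text{ is good})$. It suffices to prove $p\le C\zeta^{1/16}$. The theorem then follows by a union bound over the $N$ penalties.

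Let $I$ be $W_1$ enlarged by $L$ points on both sides. If $t$ is good, $e_t$ is affine on $I\cap(-\infty,t-\delta]$ and on $I\cap[t+\delta,\infty)$. By (G),
$$|e_t(i)|\le C\sqrt{R/n}\qquad\text{for }i\in I,\ |i-t|\ge\delta. \tag{17}$$
By (G) and (A2), its two slopes are at most $a/4$ in absolute value. Let $x_t$ be the norm of $e_t$ restricted to $\{i:|i-t|<\delta\}$.

*Step 1: an inequality along good points.* For $t<t'$ define
$$\Omega(t,t')=\langle(y_{t'}-T_{t'})-(y_t-T_t),\,T_{t'}-T_t\rangle .$$
By (4), $\Omega\ge0$. Expanding the definition gives
$$\|e_{t'}-e_t\|^2+\Omega(t,t')=a\langle e_{t'}-e_t,\rho_t-\rho_{t'}\rangle. \tag{18}$$

Let $z_1<\dots<z_r$ be any good points and $g_k=z_{k+1}-z_k$. Divide (18) for $(z_k,z_{k+1})$ by $g_k$ and sum by parts. The two boundary terms are each at most $a\sqrt{Rn}$, because $(\rho_{z_k}-\rho_{z_{k+1}})/g_k$ has entries in $[0,1]$. By (3), the interior terms are $a\langle e_{z_k},\Lambda_{z_{k-1},z_k,z_{k+1}}\rangle$. The $\ell_1$ norms of these tents sum to at most $n$. Using (17),
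$$\sum_{k<r}\frac{\|e_{z_{k+1}}-e_{z_k}\|^2+\Omega(z_k,z_{k+1})}{g_k}\le a\Big\{C\sqrt{Rn}+\sqrt{2\delta}\sum_{1<k<r}x_{z_k}\Big\}. \tag{19}$$

*Step 2: the error near the kink.* Let $X=\sqrt{2\delta}\sum x_t$, summed over all good points except the first and the last. Put $H=\min\{\sqrt{R\delta},a\delta^2\}$. We claim that
$$X\le C\big\{nH/\ell_1+\sqrt{Rn}\big\}. \tag{20}$$
If $\delta=0$, then $X=0$. Let $\delta\ge1$, so that $\ell_1\asymp\delta$. From $x_t\le\sqrt R$ we get $X\le C(n/\ell_1)\sqrt{R\delta}$.

Next apply (19) to all good points. By (17), $x_{z_k}\le\|e_{z_{k+1}}-e_{z_k}\|+C\sqrt{R\delta/n}$. Also $\sum_kg_k\le n$ and $\sum_k1/g_k\le n/\ell_1^2$. The Cauchy–Schwarz inequality gives
$$X^2\le2\delta n\sum_{k<r}\frac{x_{z_k}^2}{g_k}\le Ca\delta n(\sqrt{Rn}+X)+CRn .$$
Hence $X\le C(a\delta n+\sqrt{Rn})$. The two bounds on $X$ prove (20).

*Step 3: the absence of kinks makes $\Omega$ large.* The definition of $R_n^*$ implies $R\ell_1/n\le8\zeta$ and $H^2R/n\le\zeta$. Let $\ell$ be the smallest positive multiple of $\ell_1$ that is at least $H\sqrt{n/R}$. Then
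$$R\ell/n\le9\zeta^{1/2},\qquad H/\sqrt\ell\le\zeta^{1/4}. \tag{21}$$
In particular $\ell\le L$.

Put $\ell'=\ell/8$, an integer larger than $\delta$. Define the unit vector
$$\psi_t(i)=\frac{\mathbf 1\{2\ell'\le|i-t|<3\ell'\}-\mathbf 1\{\ell'\le|i-t|<2\ell'\}}{2\sqrt{\ell'}} .$$
It is symmetric about $t$ and orthogonal to affine vectors. If $t$ is good, then $u\mapsto T_t(t+u)+T_t(t-u)$ is affine on $[\ell',3\ell']$ with slope at least $a/2$. Therefore, for good $t$ and any $t'\in\Gamma$ with $t'\ge t+\ell$,
$$\langle\psi_t,T_t\rangle\ge ca\ell^{3/2},\qquad\langle\psi_{t'},T_t\rangle=0. \tag{22}$$

Fix $\eta>0$. Call a pair $(t,t')$ with $t'\ge t+\ell$ *fragile* if $t$ is good and $T(y_t+\eta\psi_{t'})\ne T_t$. We show that each pair is fragile with probability at most $\eta$.

Write $y_t=y^\perp+s\psi_{t'}$ and condition on the orthogonal component $y^\perp$. By (4), the function $s\mapsto\langle T(y^\perp+s\psi_{t'}),\psi_{t'}\rangle$ is continuous and nondecreasing. Its zero set is a closed interval, and $T$ is constant on that interval, again by (4). By (22), fragility forces $s$ to lie in this interval within distance $\eta$ of its right endpoint. Since $s$ is normal with variance one, this has probability at most $\eta$.

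Now suppose $t$ and $t'\ge t+\ell$ are both good and the pair is not fragile. Apply (4) to $y_{t'}$ and $y_t+\eta\psi_{t'}$, and use (22):
$$\Omega(t,t')\ge\eta\langle\psi_{t'},T_{t'}-T_t\rangle\ge c\eta a\ell^{3/2}. \tag{23}$$

*Step 4: counting.* Split $\Gamma$ into its $\ell/\ell_1$ residue classes modulo $\ell$. If $\ell/\ell_1>p|\Gamma|/4$, then $p\le C\ell/n\le C\zeta^{1/2}$ and we are done. Assume otherwise.

Consider the pairs of consecutive good points within each class. Their expected number is at least $p|\Gamma|-\ell/\ell_1\ge3p|\Gamma|/4$. For an integer $Q\ge1$, at most $n/(Q\ell_1)\le C|\Gamma|/Q$ of them have separation above $Q\ell$. The expected number of fragile pairs within classes with separation at most $Q\ell$ is at most $|\Gamma|Q\eta$.

Take $Q=\lceil4C/p\rceil$ and $\eta=p/(4Q)$. In expectation, at least $p|\Gamma|/4$ pairs remain after discarding both kinds. By (23), each remaining pair has $\Omega(t,t')/(t'-t)\ge cp^3a\sqrt\ell$.

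Sum (19) over the classes. A good point that is interior in its class is interior among all good points, so (20) applies. Taking expectations,
$$p^4\frac n{\ell_1}\sqrt\ell\le C\Big\{\frac\ell{\ell_1}\sqrt{Rn}+\frac{nH}{\ell_1}\Big\}.$$
By (21), $p^4\le C\{\sqrt{R\ell/n}+H/\sqrt\ell\}\le C\zeta^{1/4}$. $\square$

### Proof of Theorem 3

We choose a small constant $c_2$ independent of $\epsilon$, then a large constant $C_2$ depending on $\epsilon$, and finally $C_\epsilon$. Put $b=\lfloor c_2\delta\rfloor$. By (9), we may assume $2\le b\le L$ and $\sqrt{\log n}/(a\sqrt n)\le b$.

*Step 1: the parameters.* Consider two designs:

- (i) $H=0$ and $D=b$;
- (ii) $H=\min\{ab^2/2,(nb)^{1/4}\}$ and $D=(H/C_2)^2$.

In either design set
$$p=\frac H{ab^2},\qquad A=\frac H{\sqrt b}+\sqrt{\log n},\qquad\gamma=C_2\Big(\frac1{\sqrt D}+\frac A{\sqrt n}\Big),\qquad\tau=\frac{C_1\gamma}{na}.$$
Up to a factor depending on $\epsilon$, $\gamma^2n$ is at most $n/b+\log n$ in design (i), and at most $\max\{\sqrt{n/b},\,n/(a^2b^4)\}+\log n$ in design (ii). Use the design with the smaller bound. Then
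$$A^2\le\gamma^2n\le C'_\epsilon\{R_n^*(\delta)+\log n\}. \tag{24}$$
In particular $\gamma^2\le C'_\epsilon(1/\delta+n^{-1}\log n)$. By (A2) and (9), $\tau\le1$ when $C_\epsilon$ and $n$ are large. So Lemma 4 applies. Let $\tilde\mu$ be the minimizer of (8) given there, with coefficients $\nu_j$, and put $e=\tilde\mu-\mu^0$.

*Step 2: the noise.* With probability at least $1-\epsilon$, the following two bounds hold.

- For every interval and every vector $f$ that is supported on it and monotone on it, $\langle Z,f\rangle\le C\sqrt{\log n}\,\|f\|$. This follows from (P2), (P3) and a union bound.
- For every $j$ and $x$, the partial sum of $Z$ between $t_j$ and $x$ is at most $C\epsilon^{-1/2}(\sqrt D+|x-t_j|/\sqrt D)$ in absolute value. This follows from (P4).

The rest of the argument is deterministic on this event.

*Step 3: the estimation error.* Let $\mu^*$ be $\mu^0$ with each $\rho_{t_j}$ replaced by $\rho_{t_j}^\natural$. It is feasible for (8), its penalty there is zero, and $\|\mu^*-\mu^0\|\le CH/\sqrt b$. Since $V\ge0$, the difference $f=\tilde\mu-\mu^*$ satisfies
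$$\|f\|^2\le2\langle Z+\mu^0-\mu^*,f\rangle .$$
On the $j$th enlarged window, $s_j\Delta f\ge0$ except at no more than three points, and $\Delta f=0$ on the gaps. So $f$ has a bounded number of monotone pieces. Step 2 gives $\|f\|\le CA$, and hence $\|e\|\le CA$. Since $\|P\mu^0\|\le Can^{3/2}$,
$$\|\hat\mu_h-\mu^0\|\le\|e\|+\tau\|P\tilde\mu\|\le C(A+\gamma\sqrt n).$$
With (24), this is the required error bound.

*Step 4: the center of each group of kinks.* Fix $j$, and write $\nu=\nu_j$ and $\bar t=\bar t(\nu)$. Apply (G) to $e$ on the two gaps adjacent to $W_j$ and subtract:
$$\big||\nu|(x-\bar t)-\beta_j(x-t_j)\big|\le CA/\sqrt n,\qquad x\in[1,n]. \tag{25}$$
Taking $x=\bar t$ gives
$$|\bar t-t_j|\le\frac{CA}{a\sqrt n}\le Cb. \tag{26}$$

On the enlarged window, $e$ equals its affine function from the left gap plus $s_j\{\sum_t\nu(t)\rho_t^\natural-\beta_j\rho_{t_j}\}$. By Jensen's inequality, $\sum_t\nu(t)\rho_t(i)\ge|\nu|(i-\bar t)_+$. With (G) and (25), it follows that on this window
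$$s_je_i\ge-\frac{CA}{\sqrt n}+\frac p2\sum_t\nu(t)(b-|i-t|)_+. \tag{27}$$

*Step 5: the width of each group.* Let $t^-$ and $t^+$ be the extreme points of the support of $\nu$. Suppose that $u=t^+-t^-\ge4b$. We may assume that at least half of the mass lies at or to the left of their midpoint, since the other case is the mirror image. Put $\Lambda=\Lambda_{t^-,\,t^-+1,\,t^+}$.

For small $\eta>0$, move mass $\eta$ from $t^-$, and mass $\eta/(u-1)$ from $t^+$, to the point $t^-+1$. This preserves feasibility, $|\nu|$ and $\bar t$. It lowers $V(\nu)$ by $\eta u$ and, by (3), changes $\tilde\mu$ by $-\eta s_j\Lambda^\natural$. Optimality in (8) therefore implies
$$\gamma u\le s_j\langle Z-e,\Lambda^\natural\rangle. \tag{28}$$

The vector $\Lambda^\natural$ has total variation at most two. By (26), it is supported within distance $Cu$ of $t_j$. Summation by parts and Step 2 give
$$|\langle Z,\Lambda^\natural\rangle|\le C\epsilon^{-1/2}(\sqrt D+u/\sqrt D).$$

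Also $\|\Lambda^\natural\|_1\le u$ and $\Lambda^\natural\ge\Lambda/2\ge0$. For each $t$ in the left half of $[t^-,t^+]$, we have $\Lambda\ge1/4$ on $[t+1,t+b]$. These points $t$ carry mass at least $a/2$. Since $pab^2=H$, (27) gives
$$s_j\langle e,\Lambda^\natural\rangle\ge cH-CuA/\sqrt n .$$
Substituting both bounds in (28),
$$C_2\Big(\frac u{\sqrt D}+\frac{uA}{\sqrt n}\Big)+cH\le C\epsilon^{-1/2}\Big(\sqrt D+\frac u{\sqrt D}\Big)+\frac{CuA}{\sqrt n}.$$
In design (i), $\sqrt D\le u/\sqrt D$. In design (ii), $\sqrt D=H/C_2$. In both cases the inequality is impossible when $C_2$ is large. Hence $u<4b$.

The kinks of $\hat\mu_h$ near $W_j$ form the support of $\nu^\natural$. This set is nonempty, and all its kinks have sign $s_j$. By (26), they lie within $Cb$ of $t_j$, where $C$ does not depend on $c_2$. There are no other kinks. Choosing $c_2$ so that $Cb\le\min\{\delta,L\}$ completes the proof. $\square$
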